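# On the Price of α-Rationality in Contextual Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click platform that learns from contexts must keep advertisers honest while its click estimates are noisy and possibly corrupted. Xu, Kumar and Abernethy (2023) do this for $\alpha$-rational agents, who bid truthfully whenever no lie would gain them more than $\alpha$. With $K$ agents, $T$ rounds and $C$ corrupted rounds, their regret is $\tilde O(K^{4/3}T^{2/3}+K^{2/3}T^{1/3}/\alpha^2+C/\alpha+KC)$. We determine the best possible regret in their setting, where bids do not affect later rounds and the price of a click does not depend on the hidden context. Without corruption it is, up to logarithmic factors,
$$K^{1/3}T^{2/3}+\min\big\{\sqrt{KT/\alpha},\;K^{1/5}T^{4/5}\big\}.$$
Exact truthfulness forces linear regret, already with two agents, two contexts and three experts. A known corruption level adds $\min\{C/\alpha^{1/3},\sqrt{CT}\}$. When the level is unknown, the term $C/\alpha$ cannot be improved. The lower bounds allow arbitrary randomized allocation rules, and they are matched by $\epsilon$-greedy with random boosts added to the experts' scores.

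## 1 Introduction

In a pay-per-click (PPC) auction, the platform ranks ads using click-through rates that it has to learn while the auctions run. Without contexts, errors in these estimates cost welfare but do not harm incentives, because a weighted second price auction is truthful for any weights. Separating exploration from exploitation then gives a truthful mechanism with regret $\tilde O(K^{1/3}T^{2/3})$, and the exponent $2/3$ is optimal for deterministic truthful mechanisms [5, 8].

Xu, Kumar and Abernethy [18] study the contextual version. Each user comes with a context that the agents cannot see, and the platform competes with the best of $m$ experts that map contexts to ads. An agent now pays one price for clicks coming from many contexts. The truthful price depends on the unknown click-through rates, so estimation errors create incentives to lie. They therefore assume that agents are $\alpha$-rational, and prove that $\epsilon$-greedy has regret $\tilde O(K^{4/3}T^{2/3}+K^{2/3}T^{1/3}/\alpha^2)$. They motivate the assumption with a numerical example. This leaves open whether it is necessary, and what a small $\alpha$ really costs.

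In this paper we answer both questions. Call a round *$\alpha$-manipulable* if some agent could gain more than $\alpha$ by lying in it. Consider mechanisms whose regret under truthful bidding is about $n$, where $K^{1/3}T^{2/3}\lesssim n\ll T$. Up to logarithmic factors, there is a threshold at $\alpha=KT/n^2$. Above it, manipulable rounds can be avoided. Below it, the least possible number of manipulable rounds is $\sqrt K\,T^2/n^{3/2}$, however small $\alpha$ is. The optimal regret against $\alpha$-rational agents therefore has three regimes.

| Tolerance | Optimal regret, up to logarithmic factors |
|---|---|
| $\alpha\ge (K/T)^{1/3}$ | $K^{1/3}T^{2/3}$ |
| $(K/T)^{3/5}\le\alpha\le (K/T)^{1/3}$ | $\sqrt{KT/\alpha}$ |
| $0\le\alpha\le (K/T)^{3/5}$ | $K^{1/5}T^{4/5}$ |

The bound of [18] is sublinear only in the first regime, where the dependence on $\alpha$ turns out to be removable. In the other two, no mechanism of this kind attains the rate $T^{2/3}$.

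Clicks can also be fraudulent. For an unknown number $C$ of corrupted rounds, the bound of [18] grows by $\tilde O(C/\alpha+KC)$. We show that $KC$ can be removed and that $C/\alpha$ cannot. A mechanism with uncorrupted regret $n$ suffers regret $\Omega(\min\{T,C/\alpha\})$ at every level $C\ge n$. If $C$ is known in advance, the optimal extra cost falls to $\min\{C/\alpha^{1/3},\sqrt{CT}\}$.

**Other related work:** Wilkens and Sivan [17] and Dütting, Fischer and Parkes [9] show that VCG position auctions are fragile under misestimated click-through rates. These fragility results concern specific auctions. The closest lower bound we know is that of Chen, Feng and Zhao [7], who trade regret against incentive error in procurement. They restrict to mechanisms that freeze an estimated critical payment while the allocation keeps learning, and exact truthfulness is attainable with regret $\tilde O(T^{2/3})$ in their model.

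Exact truthfulness is also possible in other models that let prices depend on the context [10], or let bids steer the learning [2, 4, 11]. Our lower bounds do not apply to those models. Truthfulness under corruption without contexts was studied in [1].

Several of our tools are borrowed. Summing incentive constraints along a chain of values is a discrete form of Myerson's argument [16]. The exponential perturbation and its analysis by memorylessness come from Kalai and Vempala [13]. Truthfulness with high probability goes back to Archer et al. [3], and Huang and Kannan [12] combine a smoothed welfare maximizer with VCG-type payments. Using corruptions to imitate another instance is standard [15], and Zuo [19] gives lower bounds for known and unknown corruption in contextual search.

## 2 Preliminaries

There are $K\ge2$ agents, $T\ge K$ rounds and a known class $\mathcal H$ of $m$ experts $h:\mathcal X\to[K]$. An *instance* consists of a context distribution, click-through rates $\rho(a,x)\in[0,1]$ and values per click $\mu\in[0,1]^K$. Independently in each round $t$, nature draws a context $x^t$ and then independent potential clicks $c^t(a)\sim\mathrm{Bernoulli}(\rho(a,x^t))$. Agents bid in $[0,1]$ without seeing $x^t$. The platform sees $x^t$, displays an agent $a^t$, and observes only $c^t(a^t)$. As in [18], write
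$$\Pi(a,h)=\mathbb E_x\big[\rho(a,x)\mathbb 1\{h(x)=a\}\big],\qquad R(h,b)=\sum_a b(a)\,\Pi(a,h).$$

**Definition 1 (Auction).** An auction collects bids $b$ and draws a fresh private seed $\omega$. It displays an agent $A(b,x,\omega)$, or nobody. If agent $a$ is displayed and clicked, she pays $p(a,b,\omega)\in[0,b(a)]$.

The allocation may use the context in any way and need not follow an expert. The price does not depend on the context, as in the main model of [18], where the context is kept from the advertisers. Appendix A.2 relaxes this condition.

A *mechanism* announces an auction $M^t$ at the start of each round, as a randomized function of its past observations.

**Definition 2 (Bid-oblivious mechanism).** A mechanism is bid-oblivious if, for every fixed table of contexts and potential clicks and every $t$, the law of $M^t$ is the same however the agents bid.

The notion of $\alpha$-rationality in [18] is defined only for mechanisms in which bids do not affect later rounds, and Definition 2 formalizes this. It covers their algorithm and any other that learns only from bid-independent exploration. *All mechanisms below are bid-oblivious.*

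**Objective.** The regret is
$$T\max_{h\in\mathcal H}R(h,\mu)-\mathbb E\sum_{t=1}^T\mu(a^t)\rho(a^t,x^t),$$
where an empty slot contributes zero welfare. We call the contribution of one round its *loss*.

**Incentives.** Fix an auction and an instance. If agent $a$ bids $z$ and the others are truthful, so that $b=(z,\mu_{-a})$, her utility is
$$u(a,z)=\mathbb E_{x,\omega}\big[\mathbb 1\{A(b,x,\omega)=a\}\,\rho(a,x)\,(\mu(a)-p(a,b,\omega))\big].$$
Her *gain* is $\sup_z u(a,z)-u(a,\mu(a))$.

**Definition 3 ($\alpha$-rational, after [18, Definition 6]).** Let $\alpha\in[0,1]$. An agent is $\alpha$-rational if she bids her value in every round in which her gain in $M^t$ is at most $\alpha$. Her bids in other rounds are unrestricted. A round is *$\alpha$-manipulable* if some agent's gain exceeds $\alpha$.

We measure a mechanism by three quantities, each in the worst case over instances:

- $\mathrm{Reg}^{\rm tr}$, the regret under truthful bidding;
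- $\mathrm{Man}_\alpha$, the expected number of $\alpha$-manipulable rounds;
- $\mathrm{Reg}_\alpha$, the largest regret that $\alpha$-rational agents can cause.

Clearly $\mathrm{Reg}^{\rm tr}\le\mathrm{Reg}_\alpha$. Our lower bounds on $\mathrm{Reg}_\alpha$ use the freedom that Definition 3 leaves in manipulable rounds, so they are not claims about welfare in equilibrium. Our lower bounds on $\mathrm{Man}_\alpha$ need no assumption about how agents behave.

One could instead measure gains against the actual bids of the other agents. All our lower bounds hold under that reading too, since only one agent ever lies in them. So do the upper bounds that use Algorithm 1 with $\tau=0$. The upper bounds with $\tau>0$, including the rate $T^{4/5}$, use Definition 3 as stated.

Throughout, $c>0$ is a sufficiently small absolute constant, $L=\ln(3(K+1)mT^2)$, and $\tilde O$ hides powers of $L$. Division by $\alpha=0$ gives $+\infty$.

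## 3 Contextual bandit mechanisms

All our lower bounds use one family of instances. There are two equally likely contexts, $1$ and $2$. Writing an expert as $(h(1),h(2))$, let
$$\mathcal H_K=\{(K,K)\}\cup\{(a,K),(a,a):a<K\}.$$
This class has $2K-1$ experts. It is also *pre-ordered* in the sense of [18]: the sets of contexts that different experts give to any one agent are nested.

The base rates $\rho_0$ are
$$\rho_0(a,1)=\rho_0(a,2)=\tfrac12\quad(a<K),\qquad \rho_0(K,1)=\tfrac1{16},\qquad\rho_0(K,2)=\tfrac14 .$$
For $a<K$ and $|s|\le\frac12$, the rates $\rho_{a,s}$ agree with $\rho_0$ except that $\rho_{a,s}(a,2)=(1+s)/2$. In the value profile $\mu_{a,v}$, agent $a$ has value $v$, agent $K$ has value $1$, and all others have value $0$.

**Perfect information.** Under $\rho_0$, agent $a$ should win context 1 when $v>1/8$ and context 2 when $v>1/2$. The truthful price per click is $1/8$ if she wins only context 1, and $5/16$ if she wins both. Suppose this auction is run when the rates are really $\rho_{a,s}$ with $s>0$. Then an agent with value just below $1/2$ gains about $3s/64$ by overbidding. Charging $1/8$ in context 1 and $1/2$ in context 2 would be truthful for every $s$, but it would reveal the context.

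We show that no randomization or other choice of prices repairs this. Given an auction, let $q_j(z)$ be the probability that $a$ is displayed in context $j$ when the bids are $\mu_{a,z}$. Put $\gamma=1/64$.

**Definition 4 (Responsive auction).** For $0<w\le\gamma$, an auction is $w$-responsive for $a$ if
$$q_1(0)\le\gamma,\qquad q_1(\tfrac14)\ge1-\gamma,\qquad q_2(\tfrac12-w)\le\gamma,\qquad q_2(\tfrac12+w)\ge1-\gamma .$$

**Lemma 1.** *Let $0<w\le\gamma$ and $0<s\le\frac12$. Let $N\ge 4w/(\gamma s)$ be an integer, and let $\alpha\le\gamma s/(8N)$. Put $v_i=\frac12-w+2wi/N$ for $0\le i\le N$. In every auction that is $w$-responsive for $a$, there are $i$ and $r\in\{0,s\}$ such that the gain of $a$ under $(\rho_{a,r},\mu_{a,v_i})$ exceeds $\alpha$.*

The idea is to track the utility that the agent draws from context 2 alone. At $v_0$ it is nearly zero, since she rarely wins there. At $v_N$ it is about half of her total utility, since she wins both contexts at one price. So it rises by a constant across a short interval. Approximate truthfulness under two different weightings of the contexts forces it to rise slowly.

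**Theorem 2.** *Suppose a mechanism for $\mathcal H_K$ has $\mathrm{Reg}^{\rm tr}\le n$, where $0<n\le cT$. Then $n\ge cK^{1/3}T^{2/3}$. If also $\alpha\le cKT/n^2$, then*
$$\min\{\mathrm{Man}_\alpha,\mathrm{Reg}_\alpha\}\ \ge\ c\,\frac{\sqrt K\,T^2}{n^{3/2}} .$$
*In particular, every exactly truthful mechanism for $\mathcal H_K$ has regret $\Omega(T)$.*

Low regret restricts the mechanism in two ways. It must be responsive at width $w\approx n/T$. It can also afford only about $n/K$ samples of some agent in context 2, so it cannot detect a change of size $s\approx\sqrt{K/n}$. Lemma 1 then applies with $N\approx w/s$ as soon as $\alpha\lesssim s^2/w$. One of the $N+1$ values is manipulable in about $T/N$ rounds.

### 3.1 Boosted ε-Greedy for Contextual Bandit Mechanisms

We match Theorem 2 for every finite expert class by making two changes to the mechanism of [18]. The exploration rate decreases with time, and each expert's score receives a random boost.

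> **Algorithm 1: Boosted $\epsilon$-greedy mechanism**
>
> **Parameters:** an integer $n\le T$ and a time $\tau\in[0,T]$.
>
> In round $t$, put $\epsilon_t=\min\{1,n/t\}$.
>
> 1. If $t>n$, compute
> $$\hat\Pi^t(a,h)=\frac1{t-1}\sum_{\ell<t}\frac K{\epsilon_\ell}\,\mathbb 1\{\text{round $\ell$ explored and } a^\ell=h(x^\ell)=a\}\,c^\ell(a).$$
> Let the boosts $G(h)$, $h\in\mathcal H$, be fresh independent exponential variables with mean $\epsilon_t$. If $t\le\tau$, they are *announced* as part of $M^t$. Otherwise they are *private*, as part of the seed.
> 2. Collect bids $b$. With probability $\epsilon_t$, **explore**: display a uniformly random agent at price $0$. These two draws are part of the seed.
> 3. Otherwise **exploit**. Let $W(h,b)=\sum_a b(a)\hat\Pi^t(a,h)+G(h)$, and let $h_b$ maximize $W(\cdot,b)$, with ties broken in a fixed order. Display $h_b(x^t)$. The price per click of agent $a$ is
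> $$p(a,b)=\frac{\max_hW\big(h,(0,b_{-a})\big)-W\big(h_b,(0,b_{-a})\big)}{\hat\Pi^t(a,h_b)},$$
> or $0$ if the denominator is $0$.

The estimates use only explore rounds, so the mechanism is bid-oblivious.

**Lemma 3.** *The prices of Algorithm 1 lie in $[0,b(a)]$. Suppose that $t>n$ and $|\hat\Pi^t(a,h)-\Pi(a,h)|\le\Delta$ for all $a,h$.*

*(a) If the boosts are announced, then with probability at least $1-2\Delta/\epsilon_t$ every agent's gain is zero.*

*(b) If the boosts are private, then every agent's gain is at most $2\min\{\Delta,\Delta^2/\epsilon_t\}$. This holds against any bids of the other agents.*

A lie can help only when the two best scores are within $2\Delta$ of each other, and the boosts make this rare. Announcing them concentrates the incentive to lie in a few rounds. Hiding them spreads it over all rounds, where it becomes quadratic in the error.

**Theorem 4.** *Let $(KL)^{1/3}T^{2/3}\le n\le T$. For every expert class and every $\tau$, Algorithm 1 has $\mathrm{Reg}^{\rm tr}=O(L^2n)$ and $\mathrm{Reg}_\alpha\le O(L^2n)+\mathrm{Man}_\alpha$. Moreover:*

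*(a) if $\tau=T$, then $\mathrm{Man}_\alpha\le1+8\sqrt{KL}\,T^2/n^{3/2}$ for every $\alpha\ge0$;*

*(b) if $\tau=0$ and $\alpha\ge128KLT/n^2$, then $\mathrm{Man}_\alpha\le1$.*

So both the threshold and the number of manipulable rounds in Theorem 2 are tight up to logarithmic factors. Optimizing over $n$ gives the minimax regret.

**Theorem 5.** *Let*
$$\Phi_0=K^{1/3}T^{2/3}+\min\big\{\sqrt{KT/\alpha},\,K^{1/5}T^{4/5}\big\}.$$
*Every mechanism for $\mathcal H_K$ has $\mathrm{Reg}_\alpha=\Omega(\Phi_0)$. For every expert class, Algorithm 1 with suitable parameters has $\mathrm{Reg}_\alpha=\tilde O(\Phi_0)$.*

## 4 Robustness Against Data Corruption

We now determine how much damage corrupted clicks can do through the agents' incentives.

**Adversarial corruptions.** Following [15, 18], an adversary may replace the potential clicks by other bits in at most $C$ rounds, where $C\in\{0,\dots,T\}$. It may see the past, the announced auction, the bids, the context and the potential clicks, but not the current seed. Welfare and gains are still computed from the true rates. Counting the corrupted clicks instead would change the regret by at most $C$.

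We write $\mathrm{Man}_\alpha(C)$ and $\mathrm{Reg}_\alpha(C)$ for the worst case over instances, adversaries and $\alpha$-rational bidding. The symbol $\mathrm{Reg}^{\rm tr}$ still refers to uncorrupted play.

### 4.1 Warm up: corruption without strategic bidding

An adversary can erase everything the platform would learn in the first $C$ rounds. This gives the usual linear cost.

**Lemma 6.** *Every mechanism for $\mathcal H_K$ has $\mathrm{Reg}_\alpha(C)\ge C/32$, and truthful agents suffice for this.*

### 4.2 Corruption with α-Rational Agents

Against strategic agents, the adversary does better by spreading its budget. Over $\tau$ rounds it can hide a change of order $C/\tau$ in one click-through rate. This barely affects welfare under truthful bidding, but it makes the prices wrong for all $\tau$ rounds.

**Theorem 7.** *Suppose a mechanism for $\mathcal H_K$ has $\mathrm{Reg}^{\rm tr}\le n$, where $n>0$. For $C\ge1$ put*
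$$\kappa=\min\{1,C/n\},\qquad V=\kappa\min\{T,\kappa C/\alpha\}.$$
*Then $\mathrm{Man}_\alpha(C)\ge cV-C$ and $\mathrm{Reg}_\alpha(C)\ge c(C+V)$.*

Algorithm 1 attains this trade-off.

**Theorem 8.** *Let $(KL)^{1/3}T^{2/3}\le n\le T$, $\kappa=\min\{1,C/n\}$ and $\tau^*=\min\{T,128\kappa C/\alpha\}$. For every expert class and every $\tau$, Algorithm 1 has regret $O(L^2n+LC)$ under truthful bidding, and*
$$\mathrm{Reg}_\alpha(C)\le O(L^2n+LC)+\mathrm{Man}_\alpha(C).$$
*Moreover:*

*(a) if $\tau=T$, then $\mathrm{Man}_\alpha(C)\le1+8\sqrt{KL}\,T^2/n^{3/2}+8CT/n$;*

*(b) if $\tau=0$ and $\alpha\ge128KLT/n^2$, then $\mathrm{Man}_\alpha(C)\le1+\tau^*$;*

*(c) if $\tau=\tau^*$ and $\alpha\ge128KLT/n^2$, then $\mathrm{Man}_\alpha(C)\le1+16\kappa\tau^*$.*

In (c), the mechanism announces its boosts while the bias from corruption is large, and hides them once the bias has been diluted. Of the three choices of $\tau$, only this one needs to know $C$.

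**Theorem 9.** *(a) (Known $C$.) Let $\Phi=\Phi_0+\min\{C/\alpha^{1/3},\sqrt{CT}\}$. Every mechanism for $\mathcal H_K$ has $\mathrm{Reg}_\alpha(C)=\Omega(\Phi)$. For every expert class, Algorithm 1 with suitable parameters has $\mathrm{Reg}_\alpha(C)=\tilde O(\Phi)$.*

*(b) (Unknown $C$.) Let $\alpha>0$. For every expert class, Algorithm 1 with $\tau=0$ and a suitable $n$ satisfies, for all $C$ simultaneously,*
$$\mathrm{Reg}_\alpha(C)=\tilde O\big(K^{1/3}T^{2/3}+\sqrt{KT/\alpha}+C/\alpha\big).$$
*Conversely, suppose a mechanism for $\mathcal H_K$ satisfies $\mathrm{Reg}_\alpha(C)\le n+\lambda C$ for all $C$, where $\lambda\ge1$ and $1\le n\le\alpha T$. Then $\lambda=\Omega(1/\alpha)$.*

**Conclusion.** When bids do not affect later rounds and prices do not depend on the context, sublinear regret requires some relaxation of truthfulness. For $\alpha$-rational agents, the rate $K^{1/3}T^{2/3}$ survives down to $\alpha\approx(K/T)^{1/3}$, and the optimal regret then rises to $K^{1/5}T^{4/5}$. If the corruption level is unknown, each corrupted round can cost order $1/\alpha$ in welfare.

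## A Appendix

### A.1 Proofs

We have not tried to optimize constants.

**Proof for Lemma 1.** Let $p(z)$ be the price of agent $a$ at bids $\mu_{a,z}$, and let $I_j(z)$ indicate that she is displayed in context $j$. Both are functions of the seed. Define
$$F_j(v,z)=\mathbb E_\omega\big[I_j(z)(v-p(z))\big].$$
Under $\rho_{a,r}$, her utility with value $v$ and bid $z$ is $\frac14\big[F_1(v,z)+(1+r)F_2(v,z)\big]$. Also $F_j(v,z)=F_j(z,z)+(v-z)q_j(z)$. Put
$$D(z)=F_2(z,z),\qquad S(z)=F_1(z,z)+F_2(z,z),\qquad Q(z)=q_1(z)+q_2(z).$$
Suppose, for a contradiction, that her gain is at most $\alpha$ for every $i$ and both $r\in\{0,s\}$.

First we show that $D$ rises by more than $5\gamma$. Prices are nonnegative, so $D(v_0)\le q_2(v_0)\le\gamma$. The price is the same in both contexts and $0\le z-p(z)\le1$, so for every seed
$$I_1(z)(z-p(z))\le I_2(z)(z-p(z))+1-I_2(z).$$
Taking expectations,
$$F_1(z,z)\le D(z)+1-q_2(z).\tag{1}$$
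Hence $S(v_N)\le2D(v_N)+\gamma$.

An agent with value $v_N$ can bid $1/4$ and pay at most $1/4$ per click. Her incentive constraint for $r=0$, together with $4\alpha\le\gamma$, gives
$$S(v_N)\ge(v_N-\tfrac14)\,q_1(\tfrac14)-4\alpha\ge\tfrac14-\tfrac54\gamma .$$
So $D(v_N)\ge\frac18-\frac98\gamma>6\gamma$, and
$$D(v_N)-D(v_0)>5\gamma.\tag{2}$$

Next we show that $D$ rises by at most $4\gamma$. Let $v=v_i$, $v'=v_{i+1}$ and $\delta=v'-v=2w/N$. For $r=0$, value $v'$ gains at most $\alpha$ by bidding $v$:
$$S(v)+\delta Q(v)\le S(v')+4\alpha .$$
For $r=s$, value $v$ gains at most $\alpha$ by bidding $v'$:
$$S(v')-\delta Q(v')+s\big(D(v')-\delta q_2(v')\big)\le S(v)+sD(v)+4\alpha .$$
Adding the two inequalities gives
$$s\big(D(v')-D(v)\big)\le\delta\big(Q(v')-Q(v)\big)+s\delta+8\alpha .$$
Sum over $i=0,\dots,N-1$. The terms in $Q$ telescope and $0\le Q\le2$, so
$$s\big(D(v_N)-D(v_0)\big)\le\frac{4w}N+2ws+8N\alpha\le\gamma s+2\gamma s+\gamma s .$$
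This contradicts (2). ∎

**From one round to many.** In the instance $(\rho_{a,s},\mu_{a,v})$, put $d_1=v-\frac18$ and $d_2=(1+s)v-\frac12$. In context $j$, displaying $a$ yields $d_j/2$ more welfare than displaying $K$, and every other choice yields zero welfare. Since $d_2>0$ implies $d_1>0$, some expert in $\mathcal H_K$ is optimal in both contexts. So every round has nonnegative expected loss. If $a$ bids $z$ and the others are truthful, then given the announced auction,
$$\text{expected loss}\ \ge\ \frac14\sum_{j=1,2}\Big[\max\{d_j,0\}\,(1-q_j(z))+\max\{-d_j,0\}\,q_j(z)\Big].\tag{3}$$

Let $P_0^t$ be the law of $M^t$ under $\rho_0$ without corruption. By Definition 2, it does not depend on the values or the bids. The same is true of the law of $M^t$ whenever the table of contexts and clicks is generated independently of the play.

**Lemma 10.** *Let $\mathrm{Reg}^{\rm tr}\le n$ with $n>0$. Let $a<K$ and $0<s\le\frac12$, and let $\tau$ be an integer with $2^{18}n\le\tau\le T$. Consider the rates $\rho_{a,s}$ together with an adversary of budget $C\ge0$ that acts independently of the play. Suppose that for every $t\le\tau$, the resulting law $P_s^t$ of $M^t$ is within total variation distance $\frac14$ of $P_0^t$. Put $N=\lceil2^{20}n/(\tau s)\rceil$. If $\alpha\le s/(2^9N)$, then*
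$$\mathrm{Man}_\alpha(C)\ge\frac{\tau}{8N},\qquad \mathrm{Reg}_\alpha(C)\ge\frac\tau{2^8N}.$$

*Proof.* Put $w=64n/(\gamma\tau)$. Then $w\le\gamma$ and $N=\lceil4w/(\gamma s)\rceil$, so the hypotheses of Lemma 1 hold.

Each of the four conditions in Definition 4 concerns one bid $z$. If the condition fails for $M^t$, then by (3) the round loses at least $\gamma w/4$ under truthful bidding in $(\rho_0,\mu_{a,z})$. The regret in each of these four instances is at most $n$. Hence
$$\sum_{t\le\tau}P_0^t(\text{not $w$-responsive for }a)\le\frac{16n}{\gamma w}=\frac\tau4 .$$

For $r\in\{0,s\}$, let $E_{i,r}$ be the set of responsive auctions in which the gain of $a$ under $(\rho_{a,r},\mu_{a,v_i})$ exceeds $\alpha$. Let $E_r=\bigcup_iE_{i,r}$. By Lemma 1, $E_0\cup E_s$ contains every responsive auction. Therefore
$$\sum_{i=0}^N\big[P_0^t(E_{i,0})+P_s^t(E_{i,s})\big]\ \ge\ P_0^t(E_0)+P_s^t(E_s)\ \ge\ P_0^t(\text{responsive})-\tfrac14 .$$
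Summed over $t\le\tau$, the right side is at least $\tau/2$. There are $2(N+1)\le4N$ pairs $(i,r)$, so one pair satisfies $\sum_{t\le\tau}P_r^t(E_{i,r})\ge\tau/(8N)$. Take the instance $(\rho_{a,r},\mu_{a,v_i})$, with the adversary present only if $r=s$. This proves the first bound.

In that instance, let $a$ bid $0$ when $M^t\in E_{i,r}$, and let all other bids be truthful. This is $\alpha$-rational, and it does not change the law of any $M^t$. By (3), each such round loses at least $\frac14(v_i-\frac18)(1-\gamma)\ge\frac1{32}$. This proves the second bound. ∎

**Proof for Theorem 2.** We may assume $n\le2^{-18}T$. Let $s=\min\{\frac12,\frac18\sqrt{K/n}\}$.

First we find an agent about whom the mechanism learns little. Run it under $\rho_0$ with values and bids $(0,\dots,0,1)$. Every display of an agent $a<K$ in context 2 loses $\frac14$. So some $a<K$ is displayed there at most $4n/(K-1)\le8n/K$ times in expectation. We have
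$$\mathrm{kl}\big(\tfrac12,\tfrac{1\pm s}2\big)=-\tfrac12\ln(1-s^2)\le s^2 .$$
By Lemma 13, the divergence from this run to the run under $\rho_{a,s}$, or under $\rho_{a,-s}$, is at most $8ns^2/K\le\frac18$. So the corresponding laws $P^t_{\pm s}$ of $M^t$ are each within total variation distance $\frac14$ of $P_0^t$. By Definition 2, this remains true under any bidding.

Next take truthful bids with $v=\frac12$ under $\rho_{a,s}$ and under $\rho_{a,-s}$. By (3), the two expected losses in round $t$ add up to at least
$$\frac s8\Big(1-\mathbb E_{P_s^t}\,q_2(\tfrac12)+\mathbb E_{P^t_{-s}}\,q_2(\tfrac12)\Big).\tag{4}$$
The two laws are within distance $\frac12$, so (4) is at least $s/16$. Hence $n\ge Ts/32$. This rules out $s=\frac12$. So $s=\frac18\sqrt{K/n}$ and $n^{3/2}\ge\sqrt K\,T/256$, which proves the first claim.

Finally apply Lemma 10 with $\tau=T$ and $C=0$. Since $n\ge Ts/32$, we have $N\le2^{21}n/(Ts)$. Thus
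$$\frac s{2^9N}\ge\frac{KT}{2^{36}n^2},\qquad\frac TN\ge\frac{\sqrt K\,T^2}{2^{24}n^{3/2}},$$
which proves the second claim. An exactly truthful mechanism has $\mathrm{Man}_0=0$, so it cannot have $\mathrm{Reg}^{\rm tr}\le cT$. ∎

**Proof for Lemma 6.** Let the adversary set all clicks to zero in the first $C$ rounds. For $t\le C$, the law of $M^t$ is then the same under $\rho_{1,1/2}$ and $\rho_{1,-1/2}$. With $s=\frac12$, expression (4) equals $\frac1{16}$ in each of these rounds. So one of the two instances has regret at least $C/32$. ∎

**Proof for Theorem 7.** Let $\tau=\lfloor\min\{T,2^{-34}\kappa C/\alpha\}\rfloor$, so that $V\le2^{34}\kappa(\tau+1)$. Note that $\kappa\max\{n,C\}=C$.

If $\tau<2^{18}\max\{n,C\}$, then $V\le2^{53}C$. The bound on $\mathrm{Man}_\alpha(C)$ is then trivial, and the bound on $\mathrm{Reg}_\alpha(C)$ follows from Lemma 6.

Otherwise let $s=C/(4\tau)\le\frac12$, and take the true rates to be $\rho_{1,s}$. The adversary marks each of the first $\tau$ rounds independently with probability $s/(1+s)$. In the first $C$ marked rounds, it sets $c^t(1)=0$ if $x^t=2$.

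If it did this in every marked round, the first $\tau$ rows of the table would have exactly their law under $\rho_0$, since $\frac{1+s}2\cdot\frac1{1+s}=\frac12$. The expected number of marks is at most $C/4$. By Markov's inequality, there are more than $C$ marks with probability at most $\frac14$. So the total variation hypothesis of Lemma 10 holds.

In that lemma, $N=\lceil2^{22}n/C\rceil\le2^{23}/\kappa$. Hence
$$\frac s{2^9N}\ge\frac{\kappa C}{2^{34}\tau}\ge\alpha .$$
Both $\mathrm{Man}_\alpha(C)$ and $\mathrm{Reg}_\alpha(C)$ are therefore $\Omega(\kappa\tau)=\Omega(V)$. Combining this with Lemma 6 finishes the proof. ∎

**Proof for Lemma 3.** Drop the superscript $t$. The numerator of the price is nonnegative. It is at most $b(a)\hat\Pi(a,h_b)$, because $\hat\Pi\ge0$ gives
$$\max_hW(h,(0,b_{-a}))\le W(h_b,b)=W(h_b,(0,b_{-a}))+b(a)\hat\Pi(a,h_b).$$
So the price lies in $[0,b(a)]$. Also, $\hat\Pi(a,h_b)\,p(a,b)$ equals the numerator even when the denominator is zero.

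Fix the boosts, an agent $a$ with value $v$, and the other bids $b_{-a}$. Let $b=(v,b_{-a})$. Let $\Gamma$ be the difference between the two largest scores $W(\cdot,b)$, with $\Gamma=\infty$ if $m=1$. Suppose that bidding $z$ selects expert $h$ and price $p$. Her utility from exploitation is $\Pi(a,h)(v-p)$. Since $|v-p|\le1$, this is within $\Delta$ of
$$\hat\Pi(a,h)(v-p)=W(h,b)-\max_{h'}W(h',(0,b_{-a})).$$
If $h=h_b$, her price and utility are the same as under truthful bidding. Otherwise $W(h,b)\le W(h_b,b)-\Gamma$. Her bid has no effect on exploration. So for fixed boosts, every lie gains at most
$$\max\{2\Delta-\Gamma,\,0\}.\tag{5}$$

Given the other boosts, expert $h$ leads by more than $y\ge0$ exactly when $G(h)>\theta_h+y$, for a number $\theta_h$ that does not depend on $G(h)$ or $y$. For every real $\theta$,
$$\Pr[G(h)>\theta+y]\ge e^{-y/\epsilon_t}\Pr[G(h)>\theta].$$
Average over the other boosts and sum over $h$. Ties have probability zero, so $\Pr[\Gamma>y]\ge e^{-y/\epsilon_t}$. Thus $\Pr[\Gamma\le y]\le y/\epsilon_t$.

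For (a), take $b=\mu$. Then $\Gamma$ is the same for all agents, and (5) vanishes with probability at least $1-2\Delta/\epsilon_t$. For (b), the gain is at most the expectation of (5), which is
$$\int_0^{2\Delta}\Pr[\Gamma\le y]\,dy\le\min\{2\Delta,\,2\Delta^2/\epsilon_t\}.\qquad∎$$

**Accuracy of the estimates.** Assume $(KL)^{1/3}T^{2/3}\le n\le T$ and put $\sigma=\sqrt{KL/n}$. Then $\sigma T\le n$, and in particular $\sigma\le1$.

**Lemma 11.** *Fix $t>n$ and put $\Delta_t=4\sigma+4C/t$. Against any adversary and any bidding, with probability at least $1-T^{-2}$,*
$$\Big|\sum_ay(a)\big(\hat\Pi^t(a,h)-\Pi(a,h)\big)\Big|\le\Delta_t$$
*for every $h\in\mathcal H$ and every $y$ that is either $\mu$ or a standard basis vector.*

*Proof.* Fix $h$ and $y$. Let $\beta=K(t-1)/n$, so that $\beta L/(t-1)=\sigma^2$. For $\ell<t$ put
$$J_\ell=\frac K{\epsilon_\ell}\,\mathbb 1\{\text{round $\ell$ explored and }a^\ell=h(x^\ell)\}\in[0,\beta].$$
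Given everything that precedes the seed of round $\ell$, the mean of $J_\ell$ is $1$.

With the uncorrupted clicks, the variables $J_\ell\,y(h(x^\ell))\,c^\ell(h(x^\ell))$ are independent and lie in $[0,\beta]$. Each has mean $R(h,y)\le1$, and hence variance at most $\beta$. By Lemma 12, their average is within $\sqrt2\sigma+\frac23\sigma^2$ of $R(h,y)$, except with probability $2e^{-L}$.

Let $\chi_\ell$ indicate that round $\ell$ is corrupted, which is decided before the seed is drawn. Corruption changes the sum by at most $\sum_\ell\chi_\ell J_\ell$. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{\ell<t}\chi_\ell(J_\ell-2)/\beta\Big)\le1 .$$
By Markov's inequality, $\sum_\ell\chi_\ell J_\ell\le2C+\beta L$, except with probability $e^{-L}$.

The total error is at most $\sqrt2\sigma+\frac53\sigma^2+2C/(t-1)\le\Delta_t$. A union bound gives failure probability $3(K+1)me^{-L}=T^{-2}$. ∎

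**Proof for Theorems 4 and 8.** Theorem 4 is the case $C=0$ of Theorem 8, so we prove the latter.

Rounds $t\le n$ always explore. They lose at most $n$ in total and are not manipulable. Call a round $t>n$ *accurate* if the event of Lemma 11 holds. This event does not depend on the boosts of round $t$. The expected number of inaccurate rounds is at most $1$.

First we bound the regret. In an accurate round, the expert selected at bids $\mu$ has welfare within $2\Delta_t+\max_hG(h)$ of the best. Also $\mathbb E\max_hG(h)\le\epsilon_t(1+\ln m)$, and exploration adds at most $\epsilon_t$. These bounds are nonnegative. So the rounds in which all bids are truthful contribute at most
$$n+1+\sum_{t>n}\big[(2+\ln m)\epsilon_t+2\Delta_t\big]=O(L^2n+LC),$$
where we used $\sigma T\le n$. With $\alpha$-rational agents, every other round is $\alpha$-manipulable and loses at most $1$.

Next consider announced boosts. By Lemma 3(a), an accurate round $t$ is manipulable with probability at most $2\Delta_t/\epsilon_t=8(\sigma t+C)/n$. The expected number of accurate manipulable rounds up to time $\tau$ is therefore at most
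$$8\tau(\sigma\tau+C)/n.\tag{6}$$
Taking $\tau=T$ proves (a).

Now consider private boosts, and assume $\alpha\ge128KLT/n^2=128\sigma^2T/n$. By Lemma 3(b), every gain in an accurate round $t$ is at most
$$\frac{2\Delta_t^2\,t}n\le\frac{64\sigma^2t}n+\frac{64C^2}{nt}\le\frac\alpha2+\frac{64C^2}{nt}.$$
If $C<n$, this is at most $\alpha$ for $t>\tau^*$. If $C\ge n$, then $\sigma t\le n\le C$. The gain is then at most $2\Delta_t\le16C/t$, which is again at most $\alpha$ for $t>\tau^*$. So no accurate round after $\tau^*$ with private boosts is $\alpha$-manipulable. This proves (b), and it proves (c) when $C\ge n$.

For (c) with $C<n$, observe that
$$(\sigma\tau^*)^2\le\frac{\alpha n}{128T}\cdot T\cdot\frac{128C^2}{n\alpha}=C^2 .$$
So (6) with $\tau=\tau^*$ is at most $16C\tau^*/n=16\kappa\tau^*$. ∎

**Proof for Theorems 5 and 9.** Theorem 5 is the case $C=0$ of Theorem 9(a). Note that $C\le\Phi\le3T$.

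*Lower bound in (a).* Put $n=\mathrm{Reg}_\alpha(C)+C$. Then $n\ge\mathrm{Reg}^{\rm tr}$, which is positive by Theorem 2. Also $n\le33\,\mathrm{Reg}_\alpha(C)$ by Lemma 6. So it suffices to show $n=\Omega(\Phi)$, and we may assume $n\le cT$.

Theorem 2 gives $n\ge cK^{1/3}T^{2/3}$. It also shows that either $\alpha>cKT/n^2$ or $n\ge c\sqrt K\,T^2/n^{3/2}$. Hence $n=\Omega(\Phi_0)$. If $C\ge1$, Theorem 7 with $\kappa=C/n$ gives
$$n\ge c\min\Big\{\frac{CT}n,\ \frac{C^3}{n^2\alpha}\Big\}.$$
Hence $n=\Omega(\min\{\sqrt{CT},C/\alpha^{1/3}\})$.

*Upper bound in (a).* Put $n=\lceil12\sqrt L\,\Phi\rceil$. If this exceeds $T$, use $n=T$ and the trivial bound $T$ on the regret. Otherwise Theorem 8 applies with $n\ge C$, and it suffices to show $\mathrm{Man}_\alpha(C)=O(n)$.

Suppose $\alpha\le(K/T)^{3/5}$. Then $\Phi\ge K^{1/5}T^{4/5}\ge T\alpha^{1/3}$. Since $\Phi$ is also at least one of $\sqrt{CT}$ and $C/\alpha^{1/3}$, we have $\Phi^2\ge CT$. With $\tau=T$, Theorem 8(a) gives $\mathrm{Man}_\alpha(C)\le1+16n$.

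Suppose $\alpha>(K/T)^{3/5}$. Then $\Phi\ge\sqrt{KT/\alpha}$, so $\alpha\ge128KLT/n^2$. With $\tau=\tau^*$, Theorem 8(c) gives
$$\mathrm{Man}_\alpha(C)\le1+16\min\Big\{\frac{CT}n,\ \frac{128C^3}{n^2\alpha}\Big\}=O(n).$$

*Part (b).* For the upper bound, apply Theorem 8(b) with
$$n=\big\lceil(KL)^{1/3}T^{2/3}+\sqrt{128KLT/\alpha}\,\big\rceil.$$
The claim is trivial if this exceeds $T$.

For the converse, the assumed bound at $C=0$ gives $\mathrm{Reg}^{\rm tr}\le n$. Take $C=\lceil n\rceil\le2n$. Then $\kappa=1$ and $T\ge n/\alpha\ge C/(2\alpha)$. Theorem 7 gives $(1+\lambda)C\ge\mathrm{Reg}_\alpha(C)\ge cC/(2\alpha)$, so $\lambda\ge c/(4\alpha)$. ∎

### A.2 When prices can depend on contexts

The lower bounds survive if prices reveal a bounded amount about the context. Fix $\Lambda\ge1$. Allow prices $p(a,b,\omega,x)\in[0,b(a)]$ such that, for all contexts $x,x'$,
$$b(a)-p(a,b,\omega,x)\le\Lambda\big(b(a)-p(a,b,\omega,x')\big).$$
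This includes randomized prices in $[0,b(a)]$ that are $(\ln\Lambda)$-locally differentially private in the context, given $(a,b,\omega)$. Utilities depend only on the mean price, and the mean satisfies the inequality because $b(a)-p\ge0$.

The lower bounds used context-independent prices only to derive (1). The same argument now gives
$$F_1(z,z)\le\Lambda D(z)+1-q_2(z).$$
Take $\gamma=1/(64\Lambda)$. Then $(1+\Lambda)D(v_N)\ge\frac14-\frac94\gamma$, so $D(v_N)\ge8\gamma-\frac98\gamma>6\gamma$, and Lemma 1 holds with this $\gamma$. Lemma 10 then holds with
$$\tau\ge2^{18}\Lambda^2n,\qquad N=\lceil2^{20}\Lambda^2n/(\tau s)\rceil,\qquad \alpha\le s/(2^9\Lambda N).$$
So Theorems 2, 5, 7 and 9 hold for this larger class of mechanisms, with constants that depend only on $\Lambda$.

### A.3 Auxiliary lemmas

**Lemma 12 (Bernstein's inequality; see [6, Chapter 2]).** *Let $Y_1,\dots,Y_k$ be independent variables in $[0,\beta]$ whose variances sum to at most $\nu$. For every $L>0$, with probability at least $1-2e^{-L}$,*
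$$\Big|\sum_\ell(Y_\ell-\mathbb EY_\ell)\Big|\le\sqrt{2\nu L}+\tfrac23\beta L .$$

**Lemma 13 (Chain rule and Pinsker's inequality; see [14, Chapters 14 and 15]).** *Run a mechanism with the same fixed bids on two uncorrupted instances. Suppose they have the same context distribution, and their rates $\rho,\rho'$ differ only at one pair $(a,x)$. Let $P,P'$ be the laws of the transcripts, including the announced auctions. Let $Z$ be the number of displays of $a$ in context $x$. Then*
$$\mathrm{KL}(P\,\|\,P')=\mathbb E_P[Z]\cdot\mathrm{kl}\big(\rho(a,x),\rho'(a,x)\big),$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy. The total variation distance between $P$ and $P'$ is at most $\sqrt{\mathrm{KL}(P\,\|\,P')/2}$.*
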